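\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}^n}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\SOL}{\mathrm{SOL}(\mathbf{C},\mathbf{d},q)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Convexity Theorem for the Extended Horizontal Linear Complementarity Problem, and Its Converse}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yadav and Palpandi proved that the column sufficient-$W$ property makes the solution set of the extended horizontal linear complementarity problem convex. We derive their theorem from one identity, which expresses the fact that a quadratic vanishing at $0$ and $1$ is a multiple of $t(1-t)$. The proof needs no auxiliary result. We also prove the converse, so the column sufficient-$W$ property is exactly the condition for all solution sets to be convex.
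\end{abstract}

\noindent{\it MSC codes:} 15B99, 90C33.

\section{Introduction}
Column sufficiency of a real $n\times n$ matrix $C$ means that the componentwise product $x*Cx$ vanishes whenever it is nonpositive. The notion is due to Cottle, Pang and Venkateswaran \cite{CPV}. They showed that it holds exactly when the linear complementarity problem (LCP)
\[
x\wedge(Cx+q)=0
\]
has a convex solution set for each $q\in\Rr$; see also \cite{CPS}. Here $\wedge$ is the componentwise minimum. For the horizontal problem (HLCP)
\[
C_0x_0=q+C_1x_1,\qquad x_0\wedge x_1=0,
\]
the same role is played by column sufficiency of the pair $(C_0,C_1)$. This was shown by Gowda \cite{G}, in the framework of Mangasarian and Pang \cite{MP}.

The extended horizontal linear complementarity problem (EHLCP), analysed by Sznajder and Gowda \cite{SG}, has a chain of complementarity conditions. Its data are real $n\times n$ matrices $\bC=(C_0,\dots,C_k)$ with $k\ge1$, positive vectors $\bd=(d_1,\dots,d_{k-1})$ and a vector $q$. Its unknowns $x_0,\dots,x_k\in\Rr$ must satisfy
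\begin{gather}
C_0x_0=q+\sum_{i=1}^kC_ix_i,\label{lin}\\
x_0\wedge x_1=0,\qquad (d_j-x_j)\wedge x_{j+1}=0\quad(1\le j\le k-1).\label{comp}
\end{gather}

Yadav and Palpandi \cite{YP} introduced the column sufficient-$W$ (cS-$W$) property of $\bC$. Their main theorem \cite[Theorem 3.2]{YP} says that it implies convexity of the solution set. Their proof, the only one we know of, follows the classical LCP argument and has four stages. It obtains one family of sign conditions on the difference of two solutions from a lemma in \cite{YP1}. It obtains a second family by contradiction. It then shows that the cross products of the two solutions vanish. Finally, it expands the complementarity conditions at a convex combination. More recently, Li and Wu \cite[Lemma 2.1]{LW} parametrized (\ref{comp}) by monotone functions of a single vector. This could replace the first two stages, but it has its own case analysis and leaves the last two.

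We ask whether the stages can be merged, and whether the cS-$W$ hypothesis can be weakened. Our results are the following.
\begin{itemize}
\item[(i)] One identity gives both families of sign conditions and also the complementarity of a convex combination. This proves the convexity theorem in full.
\item[(ii)] The uniqueness theorem \cite[Theorem 3.3]{YP} follows by taking a midpoint.
\item[(iii)] Convexity for all $\bd$ and $q$ implies the cS-$W$ property. To our knowledge this is new for $k\ge2$.
\end{itemize}

Section 2 fixes the notation, and Section 3 contains (i) and (ii). Section 4 proves (iii) and is not needed for the convexity theorem.

\section{Notation and Preliminaries}
\subsection{Notation}
Our conventions agree with those of \cite{YP}.
\begin{itemize}
\item[(i)] We put $[n]=\{1,\dots,n\}$. Inequalities between vectors are componentwise, and $A_{\cdot r}$ is column $r$ of a matrix $A$.
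\item[(ii)] The sets of $k$-tuples of vectors in $\Rr$, of positive vectors in $\Rr$, and of real $n\times n$ matrices are $\Lambda^{(k)}_n$, $\Lambda^{(k)}_{n,++}$ and $\Lambda^{(k)}_{n\times n}$, respectively.
\item[(iii)] $\SOL$ consists of the tuples $\x=(x_0,\dots,x_k)$ satisfying (\ref{lin}) and (\ref{comp}). The empty set counts as convex.
\end{itemize}

Call $\x\in\Lambda^{(k+1)}_n$ \emph{feasible} if it satisfies (\ref{lin}), $x_i\ge0$ for all $i$, and $x_i\le d_i$ for $i\in[k-1]$. These constraints are linear, so the feasible points form a convex set. For $0\le i<j\le k$, put
\[
P_{ij}(\x)=\begin{cases}x_0*x_j&\text{if }i=0,\\ (d_i-x_i)*x_j&\text{if }i\ge1.\end{cases}
\]
Every $P_{ij}$ is nonnegative at a feasible point. Since $a\wedge b=0$ means $a,b\ge0$ and $a*b=0$, \emph{the solutions are the feasible points at which every $P_{i,i+1}$ vanishes}.

\section{Column Sufficient-$W$ Property and Convexity}
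We state the property introduced by Yadav and Palpandi and then prove their theorem.

\begin{definition}[\cite{YP}]
A tuple $\bC\in\Lambda^{(k+1)}_{n\times n}$ has the \emph{cS-$W$ property} if every $\z\in\Lambda^{(k+1)}_n$ with
\begin{equation}\label{hyp}
C_0z_0=\sum_{i=1}^kC_iz_i,\quad z_0*z_j\le0\ \ (j\in[k]),\quad z_i*z_j\ge0\ \ (1\le i<j\le k)
\end{equation}
satisfies $z_i*z_{i+1}=0$ for $0\le i\le k-1$.
\end{definition}

\begin{theorem}[{\cite[Theorem 3.2]{YP}}]\label{main}
If $\bC\in\Lambda^{(k+1)}_{n\times n}$ has the cS-$W$ property, then $\SOL$ is convex for all $\bd\in\Lambda^{(k-1)}_{n,++}$ and $q\in\Rr$.
\end{theorem}

\begin{proof}
At a solution $\x$, all the products $P_{ij}$ vanish. Indeed, since $d_j>0$, (\ref{comp}) makes $x_{j+1}$ zero wherever $x_j$ is zero. So $P_{ij}(\x)=0$ implies $P_{i,j+1}(\x)=0$, and we start from $P_{i,i+1}(\x)=0$.

Let $\x,\y$ be solutions and $\z=\x-\y$. Then $P_{ij}(\y+t\z)$ is a polynomial in $t$ of degree at most two that vanishes at $t=0$ and $t=1$. It therefore equals $t^2-t$ times its coefficient of $t^2$:
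\begin{equation}\label{key}
P_{ij}(\y+t\z)=\begin{cases}-t(1-t)\,z_0*z_j&\text{if }i=0,\\ \phantom{-}t(1-t)\,z_i*z_j&\text{if }i\ge1.\end{cases}
\end{equation}
Fix $0<t<1$. The point $\y+t\z$ is feasible, so the left side of (\ref{key}) is nonnegative. This gives the inequalities in (\ref{hyp}), and (\ref{lin}) gives the equation. By the cS-$W$ property, the right side of (\ref{key}) is zero for $j=i+1$. Hence $\y+t\z$ is a solution.
\end{proof}

\begin{rem}
The vanishing of $P_{0j}$ at a solution is \cite[Lemma 1]{YP1}, and the propagation of zeros along the chain is also used in \cite{YP,LW}. Identity (\ref{key}) is the familiar formula for a quadratic along a chord, and for $k=1$ it condenses the cross-product computation of \cite{CPV}. The saving comes from applying it to all pairs $i<j$ and reading it in both directions. From left to right it verifies the hypothesis of the cS-$W$ property, and from right to left it turns the conclusion into complementarity.
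\end{rem}

\begin{rem}
One can rewrite the EHLCP as an HLCP of size $kn$ by using the slack variables $d_j-x_j$, but this does not reduce Theorem \ref{main} to the case $k=1$. Column sufficiency of that HLCP requires $z_i*z_{i+1}=0$ even when the inequalities in (\ref{hyp}) are assumed only for adjacent indices, which is a stronger condition. For example, take $n=1$ and $\bC=(1,1,1,1)$. Under (\ref{hyp}), the numbers $-z_0,z_1,z_2,z_3$ have sum zero and nonnegative pairwise products, so they vanish and $\bC$ has the cS-$W$ property. However, $\z=(-1,1,0,-2)$ satisfies the equation and the adjacent inequalities, and $z_0z_1\ne0$.
\end{rem}

The next statement contains \cite[Theorem 3.3]{YP}, where $C_0$ is an $M$-matrix and $q>0$. In that case $C_0^{-1}$ is nonnegative and has no zero row, so $C_0^{-1}q>0$.

\begin{corollary}
Suppose that $\bC$ has the cS-$W$ property, $C_0$ is invertible and $C_0^{-1}q>0$. Then $\SOL$ is a single point for each $\bd\in\Lambda^{(k-1)}_{n,++}$.
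\end{corollary}

\begin{proof}
The point $\x=(C_0^{-1}q,0,\dots,0)$ is a solution. If $\y$ is any solution, then so is $\w=(\x+\y)/2$, and $w_0>0$. From $P_{0j}(\w)=0$ we get $y_j=2w_j=0$ for $j\in[k]$. Now (\ref{lin}) gives $\y=\x$.
\end{proof}

\section{Necessity of the cS-$W$ Property}
For the LCP, necessity is proved by splitting a vector that violates column sufficiency into positive and negative parts, which yields two solutions \cite{CPV}. For $k\ge2$ there is an obstacle. A tuple satisfying (\ref{hyp}) may have $(z_0)_r\ne0$, $(z_1)_r=0$ and $(z_2)_r\ne0$, and then it is not a difference of two solutions. We first extend the splitting to tuples without such gaps, and then remove the gaps by a determinant argument.

A \emph{weight matrix} is a nonnegative matrix $U=(u_{ir})$ with rows $i=0,\dots,k$ and columns $r\in[n]$. Define the supports $S_r(U)$ and the $n\times n$ matrix $M(U)$ by
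\[
S_r(U)=\{i:u_{ir}>0\},\qquad M(U)_{\cdot r}=\sum_{i=0}^ku_{ir}(C_i)_{\cdot r}.
\]
Thus $M(U)=\sum_iC_iD_i$ with nonnegative diagonal matrices $D_i$. Such matrices and their determinants were used by Sznajder and Gowda \cite{SG} for the column $W$-property, and appear again in \cite[Theorem 4.2]{YP}. If $\lambda\in\Rr$ and $\z$ are related by
\begin{equation}\label{zU}
\big(-(z_0)_r,(z_1)_r,\dots,(z_k)_r\big)=\lambda_r\,(u_{0r},u_{1r},\dots,u_{kr})\qquad(r\in[n]),
\end{equation}
then $M(U)\lambda=\sum_{i=1}^kC_iz_i-C_0z_0$.

In the next two lemmas, $\SOL$ is assumed to be convex for all $\bd\in\Lambda^{(k-1)}_{n,++}$ and $q\in\Rr$.

\begin{lemma}\label{interval}
Let $U$ be a weight matrix such that each $S_r(U)$ is a nonempty set of consecutive integers. If $M(U)\lambda=0$, then $\lambda_r=0$ whenever $|S_r(U)|\ge2$.
\end{lemma}

\begin{proof}
Define $\z$ by (\ref{zU}). We construct $\bd$, $\x$ and $\y$ with $\x-\y=\z$, one coordinate at a time. Fix $r$, write $S_r(U)=\{a,\dots,b\}$, and put $p_i=|\lambda_r|u_{ir}$. For $i\in[k-1]$, let $\delta_i=p_i$ if $p_i>0$ and $\delta_i=1$ otherwise, and set $(d_i)_r=\delta_i$. In $\mathbb{R}^{k+1}$ define
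\[
\alpha=\begin{cases}(p_0,0,\dots,0)&\text{if }a=0,\\ (0,\delta_1,\dots,\delta_{a-1},0,\dots,0)&\text{if }a\ge1,\end{cases}
\qquad \beta=\alpha+(-p_0,p_1,\dots,p_k).
\]
If $\lambda_r=0$, then $\beta=\alpha$, and if $b=0$, then $\beta=0$. Otherwise
\[
\beta=(0,\delta_1,\dots,\delta_{b-1},p_b,0,\dots,0),
\]
with $p_b=\delta_b$ when $b<k$. In every case, both $\alpha$ and $\beta$ satisfy coordinate $r$ of (\ref{comp}). Take the $r$th coordinates of $\x$ and $\y$ to be $\beta$ and $\alpha$ if $\lambda_r\ge0$, and $\alpha$ and $\beta$ if $\lambda_r<0$.

Then $\x-\y=\z$. Since $M(U)\lambda=0$, both points satisfy (\ref{lin}) with the same $q$, so both lie in $\SOL$. By assumption, so does their midpoint. Identity (\ref{key}) was derived without the cS-$W$ property, and at $t=1/2$ it gives $z_i*z_{i+1}=0$. That is, $\lambda_r^2u_{ir}u_{i+1,r}=0$ for $0\le i\le k-1$ and $r\in[n]$, which proves the claim.
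\end{proof}

\begin{lemma}\label{support}
Let $U,V$ be weight matrices with $S_r(V)\subseteq S_r(U)$ for all $r$. If $M(V)$ is nonsingular, then so is $M(U)$.
\end{lemma}

\begin{proof}
By Lemma \ref{interval}, $\det M(\cdot)$ has no zero on the convex set of weight matrices with all entries positive. It therefore has a constant sign $\varepsilon\in\{1,-1\}$ there. By continuity, $\varepsilon\det M(\cdot)\ge0$ on all weight matrices. Multilinearity of the determinant gives
\[
\varepsilon\det M(U)=\sum_{\sigma:[n]\to\{0,\dots,k\}}\varepsilon\det M(E_\sigma)\prod_{r=1}^nu_{\sigma(r),r},
\]
where $E_\sigma$ is the $0$--$1$ weight matrix with $S_r(E_\sigma)=\{\sigma(r)\}$. All terms are nonnegative. Some term of the same expansion for $V$ is positive, and the inclusion of supports makes the corresponding term for $U$ positive.
\end{proof}

We can now complete the characterization.

\begin{theorem}\label{iff}
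For $\bC\in\Lambda^{(k+1)}_{n\times n}$, the two statements below are equivalent.
\begin{itemize}
\item[\rm(i)] $\bC$ has the cS-$W$ property.
\item[\rm(ii)] $\SOL$ is convex for all $\bd\in\Lambda^{(k-1)}_{n,++}$ and $q\in\Rr$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\implies$(ii): This is Theorem \ref{main}.

(ii)$\implies$(i): Suppose that $\z$ satisfies (\ref{hyp}) and that $(z_m)_s(z_{m+1})_s\ne0$ for some $m$ and $s$. For each $r$, the numbers $-(z_0)_r,(z_1)_r,\dots,(z_k)_r$ have nonnegative pairwise products, so they are all nonnegative or all nonpositive. Hence (\ref{zU}) holds with $u_{ir}=|(z_i)_r|$ and some $\lambda\in\{1,-1\}^n$. We have $M(U)\lambda=0$ and $\{m,m+1\}\subseteq S_s(U)$.

Since $\lambda_s\ne0$, column $s$ of $M(U)$ lies in the span of the other columns. Choose a set $B\subseteq[n]\setminus\{s\}$, possibly empty, whose columns form a basis of that span. There are indices $i_r\in S_r(U)$, $r\in B$, such that the vectors $(C_{i_r})_{\cdot r}$ are linearly independent. To find them, expand a nonzero $|B|\times|B|$ minor of the basis columns multilinearly and pick a nonzero term.

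Let $V$ be the $0$--$1$ weight matrix with
\[
S_r(V)=\begin{cases}\{i_r\}&\text{if }r\in B,\\ \{m,m+1\}&\text{if }r=s,\\ \{0,\dots,k\}&\text{otherwise.}\end{cases}
\]
If $M(V)\mu=0$, then Lemma \ref{interval} gives $\mu_r=0$ for $r\notin B$, and linear independence then gives $\mu=0$. So $M(V)$ is nonsingular.

Form $U'$ from $U$ by replacing each column outside $B\cup\{s\}$ with a column of ones. Then $S_r(V)\subseteq S_r(U')$ for all $r$, so $M(U')$ is nonsingular by Lemma \ref{support}. But its columns indexed by $B\cup\{s\}$ are those of $M(U)$, which are linearly dependent. This contradiction proves (i).
\end{proof}

\section{Conclusion}
The convexity theorem of Yadav and Palpandi follows from the single identity (\ref{key}), and their uniqueness theorem follows from convexity. Combined with a determinant argument, the same identity gives the converse. The classical equivalence between column sufficiency and convexity of all solution sets therefore holds for the EHLCP with any number of blocks.

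\end{document}
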